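# Tensor PDE Solvers on Irregular Domains: A Sharp Trade-off between Rank and Factor Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Gaussian process solvers represent the solution of a partial differential equation (PDE) as a sum of $R$ products of one-dimensional functions, and penalize the norms of these factors. They need no mesh, so they run unchanged on a disk or a triangle. However, low-rank approximation theory is built for product domains, and does not say what the shape of the domain costs. We answer this question for semilinear elliptic equations with analytic sources on convex domains, when the solution has Hölder smoothness $\sigma$ up to the boundary. In the plane, with the factor penalty capped at $B\ge\varepsilon^{-C}$, the worst-case rank needed for $L^2$ error $\varepsilon$ has exact order

$$\log^2(1/\varepsilon)+\frac{\varepsilon^{-1/(\sigma+1/2)}}{\log B}$$

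on every convex domain other than an axis-parallel rectangle. On such a rectangle the second term is absent. Polylogarithmic rank is therefore always possible, but on a disk or a triangle it requires exponentially large factors. In dimension $d\ge3$, we show that the rank with unrestricted factors has exact order $\varepsilon^{-(d-2)/(\sigma+1/2)}$, one dimension better than the Sobolev bound. We also derive error bounds for the solver itself.

## 1 Introduction

Separated representations reduce a PDE in several variables to a collection of one-dimensional problems. Classical tensor methods use them on boxes. The tensor Gaussian process solver (TGPS) of Yuan et al. (2025) fits the factors by collocation, so the equation can be posed on any subset of the box. Its authors report errors on a disk and a triangle that match those on the square.

However, the solutions in these tests were manufactured with rank at most four on the whole square, so the domain could not make them harder to represent. For other solutions, two effects compete. A slanted boundary creates features along a diagonal, which usually have high rank. At the same time, the model may take any values outside the domain, and this freedom may lower the rank. We ask: *how does the rank that a tensor solver needs depend on the shape of the domain?*

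The answer involves the other quantity that TGPS controls, the size of the factors. Our contributions are the following.

**Construction:** We approximate the solution near the boundary by exponentials that decay into the domain and grow outside it. A whole boundary layer can then share a few factors, whatever the slope of the boundary. This gives rank $O(\log^2(1/\varepsilon))$ on every convex planar domain, and removes one dimension from the known exponent when $d\ge3$.

**Theorem:** We prove that these ranks are optimal. In the plane, we determine the trade-off between rank and factor size up to constants. A single solution attains the lower bounds at all small $\varepsilon$, and it can be taken arbitrarily close to any smooth solution.

**Solver:** On a convex planar domain that is not an axis-parallel rectangle, the error of TGPS can decay only algebraically in $R\log(R\alpha)$, where $\alpha$ is the weight of the collocation loss. This lower bound holds for all collocation and inducing points.

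**Examples:** We apply the results to the benchmarks of Yuan et al. (2025), and exhibit the same trade-off in a boundary layer with constant data.

## 2 Background

Let $d\ge2$, let $\Omega\subset(0,1)^d$ be a nonempty open convex set, and consider

$$-\Delta u+g(u)=a\quad\text{in }\Omega,\qquad u=b\quad\text{on }\partial\Omega. \tag{1}$$

We keep $g$ and $a$ fixed. By a *solution* we mean a solution for some boundary data $b$.

**Tensor Gaussian Process Solvers.** In the CP format, TGPS uses the model

$$u_R(x)=\sum_{r=1}^R\prod_{i=1}^d f^i_r(x_i),\qquad f_r^i\in\mathcal G, \tag{2}$$

where $\mathcal G$ is a reproducing kernel Hilbert space on $[0,1]$. For $d=2$ the tensor-ring format gives the same model. The factors are represented through inducing points and trained on the objective

$$\sum_{i,r}\|f^i_r\|_{\mathcal G}^2+\alpha_1\operatorname{mean}\big(-\Delta u_R+g(u_R)-a\big)^2+\alpha_2\operatorname{mean}(u_R-b)^2. \tag{3}$$

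The means run over the interior and boundary collocation points, respectively. Alternating least squares updates one dimension at a time. With *partial freezing*, a nonlinearity $g(u)=g(0)+u\,g_1(u)$ is replaced in each update by $g(0)+u\,g_1(u^{\rm prev})$.

**Existing Rank Bounds.** A function in $H^k$ can be approximated in $L^2$ to accuracy $\varepsilon$ with CP rank

$$R\lesssim\varepsilon^{-(d-1)/k} \tag{4}$$

(Griebel and Harbrecht, 2023; Yuan et al., 2025, Lemma 4.1). On a subset of the box, one first extends the function to the box. This bound uses neither the equation nor the geometry.

## 3 Our Method

### 3.1 Model

Fix a non-integer $\sigma>0$ and an integer $0\le m<\sigma$. We measure errors in $H^m(\Omega)$ and set

$$\tau=\sigma-m+\tfrac12 .$$

Unless stated otherwise, $\mathcal G=H^s(0,1)$ with an integer $s\ge\max(1,m)$. Up to equivalence of norms, this is the space of the Matérn kernel of order $s-\frac12$.

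**Definition 3.1.** For $B\in[1,\infty]$, let $\mathsf R(u;\varepsilon,B)$ be the least $R$ for which some function (2) satisfies

$$\|u-u_R\|_{H^m(\Omega)}\le\varepsilon,\qquad\sum_{i,r}\|f_r^i\|_{\mathcal G}^2\le B .$$

The error is measured only on $\Omega$, while the factor norms are taken over all of $[0,1]$, as in (3).

### 3.2 Construction

Suppose that a planar domain lies below a graph $x_2=\phi(x_1)$. A layer of width $h$ along the graph looks like

$$c(x_1)\,e^{(x_2-\phi(x_1))/h}=\big[c(x_1)e^{-\phi(x_1)/h}\big]\cdot e^{x_2/h}.$$

This function has rank one for every amplitude $c$ and every $\phi$. In exchange, it reaches size $e^{\Theta(1/h)}$ above a slanted graph.

**One-Sided Exponentials.** We split the solution into layers of dyadic widths and put each one in this form, using the following lemma.

**Lemma 3.2.** *Fix $A,t_*\ge1$. There is a constant $C$ with the following property. Let $p\ge2m+2$ be an integer, and let $f$ be smooth, supported in $[-1,1]$, with $|f^{(l)}|\le(Ap)^l$ for $0\le l\le p$. Then there is $q(t)=\sum_{1\le l\le Cp}q_le^{lt}$ with $\sum_l|q_l|\le C^p$ and*

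$$|(f-q)^{(l)}(t)|\le2^{-p}e^t\qquad(t\le t_*,\ 0\le l\le m).$$

To limit growth, we cut the exponentials off outside windows of height $W$. This multiplies the rank by about $1/W$ and reduces the size to $e^{O(pW/h)}$.

**Triangular Obstruction.** Now sample a layer on a product grid whose diagonal follows a slanted piece of the boundary. The diagonal entries are large and the entries below it are small. The entries above it lie outside the domain and are free. The next lemma shows that no choice of free entries improves substantially on the windows.

**Lemma 3.3.** *Let $M$ be a real $n\times n$ matrix with $|M_{kk}|\ge1$ for all $k$, $\sum_{l<k}M_{kl}^2\le n/4$, and $\max|M_{kl}|\le\mu$. Then*

$$\operatorname{rank}M\ge\frac{n}{4\log_2(2n\mu)} .$$

## 4 Theoretical Analysis

**Assumption 4.1.** The function $g$ is a polynomial, and $a$ is real analytic in a neighborhood of $\overline\Omega$.

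We make this assumption throughout. It covers the nonlinear elliptic and Allen–Cahn benchmarks of Yuan et al. (2025). Constants may depend on $\Omega,d,\sigma,m,s$, the equation and the solution, but never on $\varepsilon$, $R$ or $B$. Define

$$\Psi_2(\varepsilon)=\log^2(1/\varepsilon),\qquad\Psi_d(\varepsilon)=\varepsilon^{-(d-2)/\tau}\quad(d\ge3).$$

We begin with the upper bound.

**Theorem 4.2.** *Let $u\in C^\sigma(\overline\Omega)$ be a solution. There is $C$ such that, for $0<\varepsilon\le\frac12$ and $\varepsilon^{-C}\le B\le\infty$,*

$$\mathsf R(u;\varepsilon,B)\le C\Big(\Psi_d(\varepsilon)+\frac{\varepsilon^{-(d-1)/\tau}}{\log B}\Big).$$

*If $\Omega$ is an axis-parallel box, the second term can be omitted.*

Next, we show that the first term is needed in every dimension, and that the second is needed in the plane.

**Theorem 4.3.** *Let $u_0\in C^\infty(\overline\Omega)$ be a solution. Every $C^\sigma(\overline\Omega)$-neighborhood of $u_0$ contains a solution $u^*$ with the following properties, for some $c>0$ and all sufficiently small $\varepsilon$.*

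*(a) $\mathsf R(u^*;\varepsilon,\infty)\ge c\,\Psi_d(\varepsilon)$.*

*(b) Suppose that $d=2$ and $\Omega$ is not an axis-parallel rectangle. Let $u_R$ be any sum of $R$ products of continuous functions with $\|u_R-u^*\|_{H^m(\Omega)}\le\varepsilon$ and $\|u_R\|_{L^2((0,1)^2)}\le B$, where $B\ge1$. Then*

$$R\ge\frac{c\,\varepsilon^{-1/\tau}}{\log(B/\varepsilon)} .$$

For $d=2$ we have $\|u_R\|_{L^2}\le\frac12\sum_{i,r}\|f^i_r\|_{L^2}^2$. The two theorems therefore give exact orders.

**Corollary 4.4.** *For small $\varepsilon$ and $B\ge\varepsilon^{-C}$, the rank $\mathsf R(u^*;\varepsilon,B)$ is, up to constant factors, as follows.*

| Setting | Rank |
|---|---|
| $d=2$, axis-parallel rectangle | $\log^2(1/\varepsilon)$ |
| $d=2$, any other convex domain | $\log^2(1/\varepsilon)+\varepsilon^{-1/\tau}/\log B$ |
| $d\ge3$, axis-parallel box | $\varepsilon^{-(d-2)/\tau}$ |
| $d\ge3$, any convex domain, $B=\infty$ | $\varepsilon^{-(d-2)/\tau}$ |

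For $m=0$, the number $\tau$ plays the role of $k$ in (4): the solution $u^*$ lies in no $H^k(\Omega)$ with integer $k>\tau$ (Appendix D, Step 3). In the plane, (4) is thus exponentially pessimistic for unrestricted factors. With polynomially bounded factors, an algebraic rate returns on every convex domain except the axis-parallel rectangles.

Part (b) uses only the size of $u_R$ on the square. Hence no penalty that keeps this size polynomial can reach the polylogarithmic rank. Neither can the truncated singular value decomposition of a fixed $L^2$ extension of $u^*$.

We finally turn to the solver.

**Proposition 4.5.** *Let $d=2$, $R\ge2$ and $\alpha=\max(\alpha_1,\alpha_2)\ge2$.*

*(a) Let $\Omega$ and $u^*$ be as in Theorem 4.3(b), with $b=u^*|_{\partial\Omega}$. Take any collocation points, any inducing points, and any continuous kernels bounded by one. Every minimizer of (3), and every partial-freezing iterate after the first sweep, satisfies*

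$$\|u_R-u^*\|_{L^2(\Omega)}\ge c\,\big(R\log(R\alpha)\big)^{-(\sigma+1/2)}.$$

*(b) Let $g$ be nondecreasing, $\sigma>2$, $s\ge2$, $\alpha_1=\alpha_2$, and let $u\in C^\sigma(\overline\Omega)$ solve (1). Replace the means in (3) by integrals and let the factors range over $\mathcal G$. If the objective is at most twice its infimum, then*

$$\|u_R-u\|_{L^2(\Omega)}\le C\big(\alpha^{-c}+e^{-c\sqrt R}+(R\log\alpha)^{-(\sigma-3/2)}\big).$$

*On an axis-parallel rectangle the last term can be omitted.*

*The constants do not depend on $R$ or $\alpha$.*

The proofs are given in Appendices A–E.

## 5 Related Work

Rank bounds for PDE solutions have mostly been proved on product domains; see the survey of Bachmayr (2023). Dahmen et al. (2016) show that solutions of linear elliptic equations on such domains inherit tensor sparsity from the data. For the discrete Laplacian on a rectangle, polylogarithmic ranks follow from the Sylvester structure (Beckermann and Townsend, 2017). The first row of Corollary 4.4 is a nonlinear counterpart of that fact. For other geometries, one can change coordinates (Tran and Truong, 2026), or keep Cartesian coordinates and impose the loss only inside the domain (Cho et al., 2023; Yuan et al., 2025). We are not aware of earlier sharp rank bounds for the second approach.

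Large factors are known to buy low rank in other settings. They underlie border rank (Bini, 1980), and Beylkin and Mohlenkamp (2005) track them through a condition number. With missing entries, a best low-rank matrix approximation need not exist (Gillis and Glineur, 2011). Exact completions of triangular patterns were studied by Woerdeman (1989). Platte et al. (2011) prove a different trade-off between convergence and conditioning, for equispaced samples.

Several of our tools are borrowed. Refining toward the whole boundary, with polynomial degrees that grow linearly toward the interior, is the boundary concentrated finite element method of Khoromskij and Melenk (2003). They also prove weighted analytic estimates for linear equations. The proof of our Lemma B.1 uses majorants, as in Blatt (2020). Our cutoffs are those of Ehrenpreis (see Hörmander, 1983). Determinant arguments under bounded coefficients go back to Morgenstern (1973), sign counting to Warren (1968), and exponentially spaced nodes to Newman (1964).

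## 6 Examples

The examples below are analytical; we report no numerical experiments.

**Benchmarks on the Disk and the Triangle.** Yuan et al. (2025) solve $-\Delta u+u^3=a$ with the rank-two solution

$$u_0=\sin\pi x_1\sin\pi x_2+4\sin4\pi x_1\sin4\pi x_2 .$$

Keep their source and take $\sigma=5/2$, $m=0$. On the square, every $C^{5/2}$ solution can be approximated with rank $O(\log^2(1/\varepsilon))$ and a polynomial penalty. On their disk and triangle, an arbitrarily small change in the boundary data raises the rank needed at polynomial penalty to order $\varepsilon^{-1/3}/\log(1/\varepsilon)$. Rank $O(\log^2(1/\varepsilon))$ remains possible there, and the penalty that it requires satisfies $\log B\asymp\varepsilon^{-1/3}/\log^2(1/\varepsilon)$.

**Boundary Layers.** The trade-off also occurs with smooth data. Let $u_\nu$ solve $-\nu^2\Delta u+u=0$ in $\Omega\subset(0,1)^2$, with $u=1$ on $\partial\Omega$.

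**Proposition 6.1.** *The following hold for small $\nu$, with errors measured relative to $\|u_\nu\|_{L^2(\Omega)}$.*

*(a) On the unit square, the rank-two function $\sum_{i=1}^2\big(e^{-x_i/\nu}+e^{-(1-x_i)/\nu}\big)$ has $L^2$ error $O(\sqrt\nu)$.*

*(b) On the inscribed disk, the rank-one function $\prod_{i=1}^2\exp\big(((x_i-\frac12)^2-\frac18)/\nu\big)$ has $L^2$ error $O(\nu)$.*

*(c) On every convex domain other than an axis-parallel rectangle, there is $c>0$ such that any $u_R$ with $L^2$ error at most $c$ and $\|u_R\|_{L^2((0,1)^2)}\le B$, $B\ge1$, satisfies $R\log(B/\nu)\ge c/\nu$.*

The function in (b) reaches $e^{1/(4\nu)}$ at the corners of the square. By (c), exponential growth is unavoidable at any fixed rank.

## 7 Conclusion

We have determined how the shape of a convex planar domain affects the rank that a tensor solver needs for semilinear elliptic equations. With unrestricted factors, the worst-case order of the rank is the same for all convex shapes, and this holds in every dimension. Once the factors are penalized, axis-parallel rectangles are the only convex planar domains that keep this order at polynomial cost. On all others, rank can be exchanged only against the logarithm of the penalty.

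# Appendix

We write $\rho(x)=\operatorname{dist}(x,\partial\Omega)$, $x=(x',x_d)$, and $|D^nf|=\max_{|\beta|=n}|\partial^\beta f|$. For $u\in C^\sigma(\overline\Omega)$, let $P_z$ be its Taylor polynomial of degree $\lfloor\sigma\rfloor$ at $z$. Since $\Omega$ is convex,

$$|\partial^\beta(u-P_z)(x)|\le C|x-z|^{\sigma-|\beta|}\qquad(x,z\in\Omega,\ |\beta|<\sigma). \tag{5}$$

## A Proof of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Substitute $e^t=e^{t_*}\cos^2(\theta/2)$ and set $F(\theta)=e^{-t}f(t)$. This function is even and smooth. Its support lies in a fixed compact subset of $(-\pi,\pi)$, near which $t(\theta)$ is analytic.

The value $F^{(p)}(\theta_0)$ does not change if we replace $f$ by its Taylor polynomial of degree $p$ at $t(\theta_0)$. That polynomial is bounded by $e^{Ap}$ on the complex disk $|t-t(\theta_0)|\le1$. Cauchy's estimate on a $\theta$-disk of fixed radius gives $|F^{(p)}|\le(C_1p)^p$. The cosine coefficients of $F$ therefore satisfy $|F_k|\le2e$ and, for $k\ge1$, $|F_k|\le2(C_1p/k)^p$.

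In terms of the Chebyshev polynomials $T_k$,

$$f(t)=e^t\sum_{k\ge0}F_k\,T_k(2e^{t-t_*}-1)\qquad(t\le t_*).$$

Let $q$ consist of the terms with $k<n=\lceil C_2p\rceil$. Markov's inequality $|T_k^{(l)}|\le k^{2l}$ on $[-1,1]$ gives, for $l\le m$,

$$|(f-q)^{(l)}(t)|\le Ce^t\sum_{k\ge n}k^{2m}(C_1p/k)^p\le Ce^tn^{2m+1}(C_1p/n)^p .$$

Since $p\ge2m+2$, this is at most $2^{-p}e^t$ for a large constant $C_2$. The coefficients of $T_k(2y-1)$ have absolute sum at most $6^k$, so $\sum|q_l|\le C^p$. ∎

*Proof of Lemma 3.3.* Let $R=\operatorname{rank}M$. We may assume $R\le n/2$. Let $U$ be the upper triangular part of $M$, including the diagonal, with singular values $s_1\ge\dots\ge s_n$. Then $s_1\le n\mu$. By the Eckart–Young theorem, $\sum_{i>R}s_i^2\le\|U-M\|_F^2\le n/4$. The inequality of arithmetic and geometric means yields

$$1\le|\det U|\le(n\mu)^R\Big(\frac{n}{4(n-R)}\Big)^{(n-R)/2}\le(n\mu)^R\,2^{-n/4}.\qquad∎$$

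## B Bound of Interior Derivatives

**Lemma B.1.** *If $u\in C^\sigma(\overline\Omega)$ is a solution, there is $A_0$ such that*

$$|D^nu(z)|\le A_0^n\,n!\,\rho(z)^{\sigma-n}\qquad(z\in\Omega,\ n>\sigma).$$

*Proof.* By elliptic regularity, $u$ is smooth in $\Omega$. Put $r=c\rho(z)$ with a small constant $c$, $P=P_z$, and

$$w(\xi)=r^{-\sigma}(u-P)(z+r\xi),\qquad|\xi|_\infty\le1 .$$

Then $|w|\le C$ by (5), and

$$\Delta w=r^{2-\sigma}\big[g(P+r^\sigma w)-g(P)\big]+r^{2-\sigma}\big[g(P)-a-\Delta P\big]=\sum_{k=0}^{k_0}F_k(\xi)w^k .$$

Here $P$, $a$ and $\Delta P$ are evaluated at $z+r\xi$, and $k_0$ depends only on $g$.

The second bracket is holomorphic and bounded on a complex neighborhood of $z$ of fixed size. On $\Omega$ it equals $g(P)-g(u)+\Delta(u-P)$. If $\sigma>2$, it therefore vanishes at $z$ to order at least $\sigma-2$. For any $\sigma$, it follows that all $F_k$ are bounded on the complex polydisk of radius 2, uniformly in $z$.

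Define $[f]_n=\sup_{|\xi|_\infty<1}(1-|\xi|_\infty)^n|D^nf(\xi)|/n!$. Cauchy's estimates give $[F_k]_n\le C$, and Leibniz's rule gives $[f_1f_2]_n\le\sum_l[f_1]_l[f_2]_{n-l}$.

At the center of a cube of half-side $\ell$, one has $|D^1f|\le(d/\ell)\sup|f|+\ell\sup|\Delta f|$ (Gilbarg and Trudinger, 2001, Section 3.4). Apply this to the $n$-th derivatives of $w$, on the cube centered at $\xi$ with $\ell=(1-|\xi|_\infty)/(n+2)$. We obtain

$$[w]_{n+1}\le2ed\,\big([w]_n+[\Delta w]_n\big).$$

By induction, $[w]_n$ is at most the $n$-th Taylor coefficient of the solution $Y(t)$ of

$$Y=C+2ed\,t\Big(Y+\frac{C}{1-t}\sum_{k\le k_0}Y^k\Big).$$

By the implicit function theorem, $Y$ is analytic near $t=0$. Hence $[w]_n\le C^{n+1}$, and we evaluate at $\xi=0$. ∎

## C Proof of Theorem 4.2

Fix an integer $J\ge1$. For $0\le j\le J$, set

$$h_j=2^{-j},\qquad p_j=2m+2+s+\lceil(\tau+1)(J-j)\rceil .$$

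**Step 1.** We first split $u$ into boundary layers. Let $\eta_0$ be a smooth probability density supported in $[-\frac12,\frac12]$. Let $\chi_p$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $p$ copies of $p\,\eta_0(p\,\cdot)$. Then $\chi_p$ is supported in $[-1,1]$, its integer translates sum to one, and $|\chi_p^{(l)}|\le(Cp)^l$ for $l\le p$.

A *node* of level $j$ is a point $z\in h_j\mathbb Z^d$ whose cube $z+[-h_j,h_j]^d$ meets $\Omega$. The functions $\chi_{j,z}(x)=\prod_i\chi_{p_j}((x_i-z_i)/h_j)$ sum to one on $\Omega$.

Call a node *inner* if $z\in\Omega$ and $\rho(z)\ge Dh_j$, where $D=\max(3\sqrt d,\,2dA_0)$. Call it *outer* otherwise. For an inner node, put $u_{j,z}=u$. For an outer node, put $u_{j,z}=P_{\tilde z}$, with $\tilde z$ a point of $\Omega$ in its cube. Define

$$U_j=\sum_z\chi_{j,z}\,u_{j,z}.$$

All nodes of level 0 are outer, so $U_0$ has bounded rank and factors of norm at most $Cp_0^s$.

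The difference $u-U_J$ is supported within $Ch_J$ of $\partial\Omega$, in a set of volume $O(h_J)$. By (5), and since $p_J$ is a constant, its derivatives up to order $m$ are $O(h_J^{\sigma-m})$. Hence

$$\|u-U_J\|_{H^m(\Omega)}\le Ch_J^\tau. \tag{6}$$

**Step 2.** Next, we expand each layer in products. Fix $j\ge1$ and write $h=h_j$, $p=p_j$. On $\Omega$,

$$U_j-U_{j-1}=\sum_{z,\bar z}\chi_{j,z}\,\chi_{j-1,\bar z}\,(u_{j,z}-u_{j-1,\bar z}).$$

A pair contributes only if its cubes intersect and at least one node is outer. Then $z$ lies within $Ch$ of $\partial\Omega$. There are $O(h^{1-d})$ such $z$, each with $O(1)$ partners.

In the variable $\xi=(x-z)/h\in[-1,1]^d$, we claim that

$$u_{j,z}-u_{j-1,\bar z}=h^\sigma\sum_\beta c_\beta\xi^\beta,\qquad\sum_{|\beta|=n}|c_\beta|\le C2^{-n}.$$

For $n<\sigma$ this follows from (5). Terms with $n>\sigma$ occur only if one node is inner, and then $z\in\Omega$ and $\rho(z)\ge Dh$. In that case Lemma B.1 bounds the sum by $D^\sigma(dA_0/D)^n$, which proves the claim.

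Dropping the terms with $|\beta|>p$ costs at most $Cp^m2^{-p}h^\tau$ in $H^m(\Omega)$. What remains is a sum of *atoms*

$$c\,h^\sigma\prod_{i=1}^df_i\big((x_i-z_i)/h\big),$$

with $\sum|c|\le C$ at each node $z$. Every $f_i$ belongs to the list of $O(p)$ functions

$$\chi_{p_j}(t)\,\chi_{p_{j-1}}\big((t+k)/2\big)\,t^n,\qquad k\in\{-3,\dots,3\},\quad0\le n\le p .$$

Since $p\le p_{j-1}\le Cp$, these functions and their reflections satisfy the hypotheses of Lemma 3.2 with a fixed $A$.

**Step 3.** We now replace one factor of each atom by exponentials. For each $z$, take a boundary point within $Ch$ of $z$ and the outward unit normal $\mathbf n$ of a supporting hyperplane there. Some coordinate of $\mathbf n$ has modulus at least $d^{-1/2}$. This coordinate and its sign divide the nodes into $2d$ classes. By symmetry, we treat the class with $\mathbf n_d\ge d^{-1/2}$.

For $x\in\Omega$ we have $\mathbf n\cdot(x-z)\le Ch$. So, for a constant $t_*\ge1$,

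$$x\in\Omega,\quad|x'-z'|_\infty\le h\quad\Longrightarrow\quad t:=(x_d-z_d)/h\le t_*. \tag{7}$$

Let $W\in[h,1]$, and let $\gamma(z)\in W\mathbb Z$ be nearest to $z_d$. Fix a smooth $\zeta$ that equals 1 on $[-2,2]$ and is supported in $[-3,3]$. In each atom, replace $f_d(t)$ by

$$\zeta\big((x_d-\gamma(z))/W\big)\,q(t),$$

with $q$ from Lemma 3.2. The cutoff equals one on the support of $f_d$, so the difference is $\zeta\cdot(f_d-q)$. By (7), the change in the atom has derivatives up to order $m$ bounded on $\Omega$ by

$$C|c|\,p^m2^{-p}h^{\sigma-m}E_z(x),\qquad E_z=e^t\,\mathbf 1\{t\le t_*,\ |x'-z'|_\infty\le h\}.$$

Summing a geometric series in each lattice column gives $\sum_zE_z\le C$. Also $\int\sum_zE_z\le Ch^{1-d}h^d$. Hence $\|\sum_zE_z\|_{L^2}\le Ch^{1/2}$, and the total change is at most $Cp^m2^{-p}h^\tau$ in $H^m(\Omega)$.

We have $2^{-p_j}h_j^\tau\le2^{-(J-j)}h_J^\tau$. Together with (6), the errors of all levels therefore sum to at most $Ch_J^\tau$. Choose the least $J\ge1$ that makes this at most $\varepsilon$. Then $2^J\asymp\varepsilon^{-1/\tau}$.

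**Step 4.** It remains to bound the rank and the norms. The modified atoms of one level and one class sum to

$$\sum_\gamma\sum_{l\le Cp}\zeta\Big(\frac{x_d-\gamma}{W}\Big)e^{l(x_d-\gamma)/h}\sum_{\text{atoms with }\gamma(z)=\gamma}c\,h^\sigma q_l\,e^{l(\gamma-z_d)/h}\prod_{i<d}f_i\Big(\frac{x_i-z_i}{h}\Big).$$

Group the inner sum according to $(z_i,f_i)_{2\le i\le d-1}$. Within a group only the function of $x_1$ varies, so each group has rank one. For $d=2$ there is a single group. There are $O(1/W)$ values of $\gamma$, so the rank is at most

$$C\,W^{-1}p\,(p/h)^{d-2}. \tag{8}$$

We have $|\gamma-z_d|\le W$, and $|x_d-\gamma|\le3W$ on the support of the cutoff. Since $W\ge h$ and $p\ge s$, every factor has $H^s$ norm at most $(p/h)^Ce^{CpW/h}$.

Take $W=\min(1,Lh/p)$ with a parameter $L\ge p_0$, so that $W\ge h$. Since $p_0\ge J$, the total penalty is at most $e^{C_3L}$. Summing (8) over the levels and classes gives

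$$R\le C\sum_{j=0}^J\Big(1+\frac{p_j2^j}{L}\Big)p_j^{d-1}2^{j(d-2)}\le C\Big(\Psi_d(\varepsilon)+\frac{2^{J(d-1)}}{L}\Big).$$

Set $L=(\log B)/C_3$. The requirement $L\ge p_0$ holds when $B\ge\varepsilon^{-C}$.

If $\Omega$ is an axis-parallel box, choose each $\mathbf n$ normal to a face. All $z_d$ in the class are then within $Ch$ of one value. Take $W=h$. Only $O(1)$ values of $\gamma$ occur, so the factor $W^{-1}$ disappears from (8), and the penalty is at most $e^{CJ}$. ∎

## D Proof of Theorem 4.3

We need two lemmas. The first reduces the problem to harmonic functions.

**Lemma D.1.** *If $v\in C^\sigma(\overline\Omega)$ is harmonic in $\Omega$ and has small norm, there is $w$ with $\|w\|_{C^{\sigma+2}(\overline\Omega)}\le C\|v\|_{C^\sigma(\overline\Omega)}$ such that $u_0+v+w$ is a solution.*

*Proof.* Extend $u_0$ smoothly to $\mathbb R^d$, and extend $v$ by a bounded extension operator for $C^\sigma$. The Dirichlet eigenvalues of $-\Delta+g'(u_0)$ on concentric balls decrease strictly with the radius. So there is a ball containing $\overline\Omega$ on which zero is not an eigenvalue. By Schauder theory, this operator is an isomorphism from the $C^{\sigma+2}$ functions with zero boundary values on that ball onto $C^\sigma$. The implicit function theorem now solves $-\Delta w+g(u_0+v+w)-g(u_0)=0$ with the stated bound. ∎

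**Lemma D.2.** *There is $C_4$ such that, for every $n\ge1$, the $L^2$ distance on $[2,2e^{2\sqrt n}]^2$ between $Y/(X^2+Y^2)$ and any function of rank less than $n$ is at least $e^{-C_4\sqrt n}$.*

*Proof.* Let $\delta=n^{-1/2}$ and $I_k=[2e^{(2k-2)\delta},2e^{(2k-1)\delta}]$ for $1\le k\le n$. Choose any $X_k,Y_k\in I_k$. By Cauchy's formula, the entries of the inverse of $\big(1/(X_i^2+Y_l^2)\big)_{i,l}$ have moduli

$$\frac{(X_i^2+Y_i^2)(X_l^2+Y_l^2)}{X_i^2+Y_l^2}\prod_{k\ne i}\frac{X_i^2+Y_k^2}{|X_i^2-X_k^2|}\prod_{k\ne l}\frac{Y_l^2+X_k^2}{|Y_l^2-Y_k^2|}.$$

The $k$-th factor of the first product is at most $e^{2\delta}\coth(|k-i|\delta)$, and likewise for the second. Moreover,

$$\sum_{k\ge1}\log\coth(k\delta)\le\delta^{-1}\int_0^\infty\log\coth t\,dt\le C\sqrt n .$$

All entries are therefore at most $e^{C\sqrt n}$. Since $Y_l\ge1$, the matrix $\big(Y_l/(X_i^2+Y_l^2)\big)$ has least singular value at least $e^{-C\sqrt n}$.

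A function of rank less than $n$ gives a singular matrix at these nodes. So the error $E$ satisfies $\sum_{i,l}E(X_i,Y_l)^2\ge e^{-2C\sqrt n}$. Average over all choices of nodes and use $|I_k|\ge\delta$. ∎

*Proof of the theorem.*

**Step 1.** We choose a piece of the boundary. The domain lies between a convex and a concave function of $x'$, both locally Lipschitz. Call the upper one $\phi$. There are a closed cube $V\subset\mathbb R^{d-1}$ and $c_0,t_0\in(0,1)$ such that, for $x'\in V$ and $0<t\le t_0$,

$$(x',\phi(x')-t)\in\Omega,\qquad\rho\big(x',\phi(x')\pm t\big)\ge c_0t. \tag{9}$$

Shrink $V$ so that $\phi$ varies by at most $t_0/2$ on it.

For $d=2$, after reflections, we may assume that $\phi$ is nondecreasing on $V$. If $\Omega$ is not an axis-parallel rectangle, one of the two bounding functions is nonconstant, and we may further assume that $\phi$ has slope at least $c_0$ on $V$. For $d=2$ we also fix a second interval $\widetilde V$, disjoint from $V$, with the same properties.

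**Step 2.** We construct $u^*$. Let $N\ge\sigma+3$ be an integer. Let $\Phi$ be a nonzero multiple of $\partial_d^N\Gamma$, where $\Gamma$ is the fundamental solution of the Laplacian. Then $|D^n\Phi(x)|\le C_n|x|^{-(N+n+d-2)}$ and $\partial_d^N\Phi(-3e_d)\ne0$.

Let $\eta$ be a smooth probability density supported in $[-c_1,c_1]$, with $c_1\le c_0/(4\sqrt d)$. For small $c_1$, we can normalize $\Phi$ so that

$$\int\partial_d^N\Phi(\xi-3e_d)\prod_i\eta(\xi_i)\,d\xi=1 .$$

Let $K$ be a large integer, to be fixed in Steps 3 and 4. The *levels* are the numbers $h=K^{-j}$ for all large $j$. Put $X_h=V\cap Kh\mathbb Z^{d-1}$. For $x'\in X_h$, let $\hat\phi(x')=h\lfloor\phi(x')/h\rfloor$, and define a pole and a probe by

$$z(x')=(x',\hat\phi(x')+2h),\qquad y(x')=(x',\hat\phi(x')-h).$$

They lie at least $h$ above and below the graph, respectively. Given signs $\omega_h(x')=\pm1$, set

$$v_h=h^\sigma\sum_{x'\in X_h}\omega_h(x')\,\Phi\Big(\frac{\cdot-z(x')}{h}\Big),\qquad v^{(1)}=\sum_hv_h .$$

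The signs are arbitrary for $d=2$, and are chosen in Step 5 for $d\ge3$.

For $x\in\Omega$ and a pole $z$, we have $|x-z|\ge\max(c_0h,\rho(x),|x'-z'|)$. Summing over the lattice gives

$$|D^nv_h(x)|\le Ch^{\sigma-n}\big(1+\rho(x)/h\big)^{-(N+n-1)}\qquad(n\le N), \tag{10}$$

with $C$ independent of $K$ and of the signs. It follows that $v^{(1)}\in C^\sigma(\overline\Omega)$. Indeed, for two points at distance $r$, use (10) with $n=\lfloor\sigma\rfloor$ for $h\le r$ and with $n=\lceil\sigma\rceil$ for $h>r$.

For $d\ge3$, let $v^{(2)}=0$. For $d=2$, take an interior point $\tilde t$ of $\widetilde V$. For all large $j$, put

$$\tilde t_j=\tilde t+1/j,\qquad\ell_j=e^{-(C_4+\sigma+4)2^j},\qquad z_j=(\tilde t_j,\phi(\tilde t_j)+\ell_j),$$

and define

$$v^{(2)}(x)=\sum_j\ell_j^{\sigma+1}\,\frac{(z_j-x)_2}{|x-z_j|^2}.$$

By (9), the $j$-th term has $n$-th derivatives $O(\ell_j^{\sigma-n})$ on $\Omega$. So $v^{(2)}\in C^\sigma(\overline\Omega)$ by the same argument.

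Both series are harmonic in $\Omega$. Each converges with all derivatives on any set at positive distance from its poles. For small $\lambda>0$, Lemma D.1 gives a solution

$$u^*=u_0+\lambda\big(v^{(1)}+v^{(2)}\big)+w$$

as close to $u_0$ as we wish, with $u_0+w\in C^{\sigma+2}(\overline\Omega)$.

**Step 3.** We introduce the measurements

$$\Lambda_y(f)=(-1)^Nh^{-\sigma}\int f(y+h\xi)\,\eta^{(N)}(\xi_d)\prod_{i<d}\eta(\xi_i)\,d\xi .$$

Each is a product of one-dimensional functionals. For smooth $f$, it is $h^{N-\sigma}$ times a local average of $\partial_d^Nf$.

Call $y\in\Omega\cap h\mathbb Z^d$ *admissible* if $y'\in V$ and $\rho(y)\ge c_0h$. All probes are admissible. The supports of the admissible measurements are disjoint, and $\rho\ge\rho(y)/2$ on the support of $\Lambda_y$. Integrating by parts $m$ times and applying Cauchy–Schwarz gives

$$\sum_{y\text{ admissible}}|\Lambda_y(f)|^2\le Ch^{1-d-2\tau}\|f\|_{H^m(\Omega)}^2. \tag{11}$$

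For an admissible $y$ and any level $h'$, (10) yields

$$|\Lambda_y(v_{h'})|\le C\Big(\frac h{h'}\Big)^{N-\sigma}\Big(1+\frac{\rho(y)}{h'}\Big)^{1-2N}\le C\min\Big(\frac h{h'},\frac{h'}h\Big)\Big(\frac h{\rho(y)}\Big)^2 .$$

For the last inequality, bound the second factor by $(h'/\rho)^2$ if $h'\ge h$, and by $(h'/\rho)^{2N-1}$ otherwise.

At the probe $y(x')$, the pole $z(x')$ contributes exactly $\omega_h(x')$. The other poles of level $h$ contribute $O(1/K)$ in total, and so do the other levels. The remainder $u^*/\lambda-v^{(1)}$ is of class $C^{\sigma+2}$ over a neighborhood of $V$. It contributes $O(h^2)$, because $\Lambda_y$ annihilates polynomials of degree less than $N$. Hence

$$\big|\Lambda_{y(x')}(u^*/\lambda)-\omega_h(x')\big|\le\frac CK+O(h^2),\qquad|\Lambda_y(u^*/\lambda)|\le\frac{Ch^2}{\rho(y)^2}+O(h^2), \tag{12}$$

where $C$ is independent of $K$ and of the signs. For large $K$ and then small $h$, the first bound is at most $\frac14$.

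The proof of (11) works with any integer $k\le N$ in place of $m$, and $\sigma-k+\frac12$ in place of $\tau$. Letting $h\to0$ in (12) thus shows that $u^*\notin H^k(\Omega)$ for integers $k>\sigma+\frac12$.

Now suppose that $\|u_R-u^*\|_{H^m(\Omega)}\le\varepsilon$. Take the smallest level with $h^\tau\ge C_5\varepsilon$, and let $n=|X_h|$. Then $h\asymp\varepsilon^{1/\tau}$ and $n\asymp h^{1-d}$. For a large constant $C_5$, (11) gives

$$\sum_{y\text{ admissible}}\big|\Lambda_y\big((u_R-u^*)/\lambda\big)\big|^2\le n/1000. \tag{13}$$

Therefore

$$\omega_h(x')\,\Lambda_{y(x')}(u_R/\lambda)\ge\tfrac12\quad\text{for all but at most }n/50\text{ points }x'\in X_h. \tag{14}$$

**Step 4.** We prove (b). List the probes as $(t_k,y_k)$ with $t_1<\dots<t_n$. The $y_k$ are distinct if $c_0K>1$. The matrix

$$M_{kl}=2\Lambda_{(t_k,y_l)}(u_R/\lambda)$$

has rank at most $R$. Its entries are at most $Ch^{-\sigma-1}B$ in modulus.

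For $l<k$, the point $(t_k,y_l)$ lies below the graph at a depth between $h+c_0Kh(k-l)$ and $t_0$. So it is admissible. By (9) and (12),

$$\sum_{l<k}\big|\Lambda_{(t_k,y_l)}(u^*/\lambda)\big|^2\le CnK^{-4}+O(n^2h^4)\le n/1000$$

for large $K$ and small $h$. With (13), this gives $\sum_{l<k}M_{kl}^2\le16n/1000$.

Apply Lemma 3.3 to the principal submatrix indexed by the probes that satisfy (14). It has size at least $49n/50$, so

$$R\ge\frac{cn}{\log(B/h)}\ge\frac{c'\varepsilon^{-1/\tau}}{\log(B/\varepsilon)} .$$

**Step 5.** We prove (a) for $d\ge3$. We use Warren's theorem in the form given by Alon (1995): $n$ real polynomials of degree at most $d$ in $Q\le n$ variables have at most $(8edn/Q)^Q$ sign patterns in $\{-1,0,1\}^n$.

Each coordinate of a probe takes at most $2/h$ values. The $n$ numbers $\Lambda_{y(x')}(u_R)$ are therefore fixed polynomials of degree $d$ in at most $2dR/h$ variables, namely the one-dimensional measurements of the factors. For a small constant $\theta$, all functions of rank at most $\theta nh$ together produce at most $2^{n/2}$ sign patterns.

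Replace the zeros in these patterns by $+1$. A Hamming ball of radius $n/50$ has at most $2^{n/4}$ elements. So some sign vector differs from every pattern in more than $n/50$ places. We take it as $\omega_h$. This choice depends only on the positions of the probes of level $h$, so it can be made for all levels in advance.

Now (14) forces $R>\theta nh\asymp\varepsilon^{-(d-2)/\tau}$.

**Step 6.** We prove (a) for $d=2$. For large $j$, let $n=4^j$ and

$$S_j=\big\{z_j+\ell_j(X,-Y):\ 2\le X,Y\le2e^{2\sqrt n}\big\}.$$

Since $\phi$ is nondecreasing on $\widetilde V$, we have $S_j\subset\Omega$. On $S_j$, the $j$-th term of $v^{(2)}$ equals $\ell_j^\sigma\,Y/(X^2+Y^2)$.

All other poles are at distance at least $cj^{-2}$ from $S_j$. So the rest of $u^*/\lambda$ has $C^{\sigma+2}(S_j)$ norm at most $Cj^C$. It is therefore uniformly within $Cj^C(\ell_je^{2\sqrt n})^{\sigma+2}$ of a polynomial of rank at most $\sigma+3$. After division by $\ell_j^\sigma$, the $L^2(dX\,dY)$ norm of this difference is at most

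$$Cj^C\ell_j^2\,e^{2(\sigma+3)\sqrt n}\le\tfrac12e^{-C_4\sqrt n}.$$

If $R<4^j-\sigma-3$, Lemma D.2 gives

$$\|u_R-u^*\|_{L^2(\Omega)}\ge\tfrac\lambda2\,\ell_j^{\sigma+1}e^{-C_42^j}\ge e^{-C2^j}.$$

Taking the least sufficiently large $j$ with this property yields $\varepsilon\ge e^{-C\sqrt{R+1}}$. ∎

## E Proof of Propositions 4.5 and 6.1

*Proof of Proposition 4.5.* (a) The objective at zero is at most $C\alpha$, so a minimizer has penalty at most $C\alpha$.

In a partial-freezing update of dimension $i$, compare with setting all $f^i_r$ to zero. The linearized residuals are then $g(0)-a$ and $-b$, whatever the previous iterate. So the update satisfies $\sum_r\|f^i_r\|^2_{\mathcal G}\le C\alpha$.

In both cases $\|u_R\|_{L^2((0,1)^2)}\le C\alpha$, because the kernels are bounded by one. If the error were at most $c\,(R\log(R\alpha))^{-(\sigma+1/2)}$ with $c$ small enough, Theorem 4.3(b) with $m=0$ would give a rank greater than $R$.

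(b) Let $\varepsilon$ denote the claimed bound, with $c$ small and $C$ large. If $\varepsilon\le\frac12$, Theorem 4.2 with $m=2$ and $B=\sqrt\alpha$ gives a function of rank at most $R$ within $\varepsilon$ of $u$ in $H^2(\Omega)$. Since $H^2(\Omega)\subset C(\overline\Omega)$, its objective is at most $C\alpha\varepsilon^2$. If $\varepsilon>\frac12$, the zero function has this property.

Consequently, the residual $r$ of $u_R$ and the error $E=u_R-u$ satisfy

$$\|r\|_{L^2(\Omega)}+\|E\|_{L^2(\partial\Omega)}\le C\varepsilon .$$

Since $g$ is nondecreasing, Kato's inequality gives $-\Delta|E|\le|r|$ weakly. Let $\psi\in H^1_0(\Omega)$ solve $-\Delta\psi=|E|$. Then $\psi\ge0$, and $\|\psi\|_{H^2}\le C\|E\|_{L^2}$ by convexity (Grisvard, 1985). Hence

$$\|E\|_{L^2}^2=\int_\Omega\nabla|E|\cdot\nabla\psi-\int_{\partial\Omega}|E|\,\partial_{\mathbf n}\psi\le C\varepsilon\,\|E\|_{L^2}.\qquad∎$$

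*Proof of Proposition 6.1.* The maximum principle gives

$$e^{-\rho/\nu}\le u_\nu\le4e^{-\rho/(2\nu)}. \tag{15}$$

For the lower bound at $x$, compare with $e^{-t/\nu}$, where $t$ is the distance to the supporting line nearest to $x$. For the upper bound, use $u_\nu\le1$ and compare with $\sum_i\cosh((y_i-x_i)/\nu)/\cosh(\rho(x)/(2\nu))$ on the square of half-side $\rho(x)/2$ around $x$. In particular, $\|u_\nu\|_{L^2}\asymp\sqrt\nu$.

(a) The given function solves the equation. On the boundary, its error is at most $2\sum_z\exp(-|x-z|_1/(\sqrt2\,\nu))$, where $z$ runs over the four corners. This sum also solves the equation, so it bounds the error everywhere. Its $L^2$ norm is $O(\nu)$.

(b) With $t=\frac14-|x-(\frac12,\frac12)|^2$, the given function is $e^{-t/\nu}$, which equals one on the circle. Its residual is $4(t-\nu)e^{-t/\nu}$, whose $L^2$ norm is $O(\nu^{3/2})$. Testing the equation with the error shows that the $L^2$ error is at most this norm.

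(c) Use the points $(t_k,y_l)$ of Appendix D, Step 4, with $h=\nu$, so that $n\asymp1/(K\nu)$. Replace $\Lambda_y(f)$ by $e^3\int f(y+h\xi)\eta(\xi_1)\eta(\xi_2)\,d\xi$.

By (15), the diagonal measurements of $u_\nu$ are at least one, and those with $l<k$ are at most $Ce^{-c_0^2K(k-l)/4}$. For large $K$, the squares of the latter sum to at most $n/1000$.

The squared measurements of $u_R-u_\nu$ with $l\le k$ sum to at most $C\nu^{-2}\|u_R-u_\nu\|^2_{L^2(\Omega)}\le Cc^2/\nu$. For small $c$ this is also at most $n/1000$. All measurements of $u_R$ are at most $CB/\nu$ in modulus. Lemma 3.3 now applies as in Step 4, and gives $R\log(B/\nu)\ge c/\nu$. ∎

## F Limitation

We prove that the dependence on $B$ is sharp only in the plane. For $d\ge3$, we do not know whether the second term of Theorem 4.2 is needed. The domains are convex, the source is analytic, and the constants depend on $d$. The upper bounds use Matérn factor spaces with no limit on the number of inducing points, and they do not show that alternating least squares finds the approximants. Finally, the exponents in the two parts of Proposition 4.5 differ by two, since part (b) passes through the residual.
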